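# Delaunay shields on quadric surfaces can have exponentially many folded formations with zero error

Claude

*Autonomous unpublished manuscript*

## Abstract

Guinaldo et al. deploy $N$ agents as a shield by regulating the link lengths of a Delaunay triangulation and attracting every agent to a quadric. They prove local stability. This paper shows by construction how little the two conditions guarantee globally. Consider any smooth disc-shaped region of a smooth connected quadric in their model. For arbitrarily large $N$, we build a Delaunay shield over this region, with angles tending to $60^\circ$, whose zero-error set has at least $2^{N/20}$ connected components. Each of these components contains a stable formation with the whole team within $1.2$ maximal link lengths of one point. More generally, every smooth map from the region to the quadric with Lipschitz constant $\lambda<1$ is approximated by exponentially many zero-error formations of a suitable well-shaped shield, which is Delaunay if $\lambda<1/2$. The exponential order and the threshold $1$ are optimal. Finally, for each choice of gains there is an open set of nearby designs for which the errors fail to converge to zero from an open set of initial conditions.

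## 1. Introduction

Distance-based formation control describes a desired shape by the lengths of some links and moves the agents down the gradient of the length errors [2]. Guinaldo, Sánchez-Moreno, Zaragoza and Mañas-Álvarez [1] adapt this method to protect an area with aerial vehicles. Their links form a Delaunay triangulation of a quadric, and an extra term keeps the agents on that surface. They prove that the set on which all errors vanish is locally asymptotically stable. A shield has about $3N$ links and only $2N$ degrees of freedom on the surface. One might therefore expect zero error to identify the shield, and suitable gains to give convergence from almost every initial condition.

Rigidity theory gives some support to the first expectation. Minimally rigid graphs can have exponentially many realizations in the plane and on the sphere [3, 4]. In contrast, generic realizations of 3-connected redundantly rigid graphs are unique there [5, 6]. For cylinders, cones and ellipsoids, Jackson, McCourt and Nixon [7] obtain second realizations from low connectivity or from a lack of redundancy. The interior of a shield has neither defect.

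A different source of ambiguity is folding. The flat equilateral lattice has exponentially many folded states [8]. In the line of work started by Nash [9], contractions are approximated by length-preserving maps, even between spaces of equal dimension [10, 11]. Piecewise linear versions for polyhedral surfaces are presented in [12]. These results do not give shields, because they do not place all the vertices of two triangulations on prescribed curved surfaces. Moreover, a triaxial ellipsoid has only three mirror planes in which a fold can be made by reflection. Origami patterns have been fitted to curved surfaces numerically [13].

Here we prove that exact folding survives on curved surfaces. The results concern a smooth disc-shaped region of a smooth connected quadric and sufficiently fine shields.

1. For every smooth map with Lipschitz constant $\lambda<1$, there are well-shaped shields with $2^{\Omega(N)}$ zero-error formations close to the image of the design under that map. The shields pass the Delaunay test of [1] if $\lambda<1/2$ (Theorem 1). No map with $\lambda>1$ can be approximated in this way, and the zero-error set never has more than $2^{O(N)}$ components (Proposition 1).
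2. There are nearly equilateral Delaunay shields with $2^{N/20}$ zero-error formations of the size of one triangle (Theorem 2).
3. These formations are stable for all gains. For any given gains, suitable small changes of the design turn them into traps in which the errors do not tend to zero (Theorem 3). Thus the stability theorem of [1] cannot be made almost global under its own hypotheses.

The designs are specially constructed. They satisfy the hypotheses of that stability theorem when $\lambda<1/2$, but they are not outputs of the ring algorithm of [1].

Several ideas come from earlier work. We start from the complete folding of the triangular lattice by its three-colouring [8], which acts as a discrete Nash spiral. We view a folding as a surface in a space of signature $(2,2)$, as is done for planar t-embeddings and their origami maps [14, 15]. Sampling a smooth surface and correcting it by a fixed point argument was used for isotropic tori in [16], and two-scale expansions are standard in homogenization [17]. The new step is the exact solution of the link equations on curved surfaces, together with local conditions that create independent folds. To our knowledge, no such approximation theorem or exponential lower bound was known for Delaunay triangulations inscribed in a general quadric.

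Section 2 collects the tools, and Section 3 states the problem and the upper bounds. The shields are built in Section 4 and their dynamics is studied in Section 5. Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

Smooth means $C^\infty$. The parameter $h>0$ is the scale of a link. Constants $C$, and those implicit in $O(\cdot)$, are independent of $h$ and of the agent considered.

### 2.1. Differential geometry

We write $\Pi$ for the nearest-point projection onto a smooth surface $\mathcal S\subset\mathbb R^3$. On $\mathbb R^3\times\mathbb R^3$ we use the indefinite form

$$\langle (a,b),(a',b')\rangle=a\cdot a'-b\cdot b'.$$

Two configurations $p$ and $q$ give the link $ij$ the same length exactly when $(p_i-p_j,\,q_i-q_j)$ is a null vector.

Two classical results will be needed.

- **Uniformization.** An open disc with a smooth Riemannian metric is conformally diffeomorphic to the unit disc or to $\mathbb C$.
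- **The $\bar\partial$ equation** [18, Theorem 1.4.4]. If $U\subset\mathbb C$ is open and $\mu:U\to\mathbb C$ is smooth, then $\bar\partial\tau=\mu$ has a smooth solution on $U$.

### 2.2. The triangular lattice

Let $\omega=e^{2\pi\mathrm i/3}$ and $\Lambda=\mathbb Z+\mathbb Z\omega$. Each edge is written uniquely as $(n,n+\omega^k)$ with $k\in\{0,1,2\}$. The shifts $(T_ku)(n)=u(n+\omega^k)$ satisfy $T_0T_1T_2=1$.

The *colour* of $n=a+b\omega$ is $c_n=\omega^{a+b}/\sqrt3$. Thus $c_{n\pm\omega^k}=\omega^{\pm1}c_n$, and $n\mapsto c_n$ folds the lattice onto one triangle of unit side.

The points of $(5+2\omega)\Lambda$ are called *marked*. They have density $1/19$. Their mutual distances are at least $\sqrt{19}>4$, so their graph distances are at least $5$. *Periodic* means invariant under $57\Lambda$. Both the colours and the marks are periodic.

### 2.3. Delaunay triangulations

**Definition 1.** A triangulation with vertices in $\mathbb R^3$ is *Delaunay* if, for each triangle, the closed ball with the same centre and radius as its circumcircle contains no other vertex.

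This is the strict form of the test in [1, Section 4.1], and it survives small perturbations. For a periodic triangulation of a plane, Delaunay's lemma [19] says that the condition holds if the two angles opposite each edge sum to less than $\pi$.

## 3. Problem description

### 3.1. Agents and control law

As in [1], let

$$\mathcal S=\{y\in\mathbb R^3: f_{\mathcal S}(y)=0\},\qquad f_{\mathcal S}(y)=y^\top Q_1y+Q_2,$$

with $Q_1$ symmetric. Throughout, $\mathcal S$ is nonempty and connected and $Q_2\ne0$. In particular, $\mathcal S$ is smooth.

A *shield* is a pair $(\mathcal G,p^*)$, where $\mathcal G$ is a triangulated closed disc with $N$ vertices and $p^*\in\mathcal S^N$ is the *design*. For a configuration $y\in\mathbb R^{3N}$ and a link $ij$, put

$$e_{ij}(y)=\|y_i-y_j\|^2-\|p_i^*-p_j^*\|^2.$$

The closed loop studied in [1, Theorem 2] is

$$\dot y=-\nabla W(y),\qquad W=\frac{\kappa_1}{4}\sum_{ij}e_{ij}^2+\frac{\kappa_2}{4}\sum_i f_{\mathcal S}(y_i)^2,\qquad \kappa_1,\kappa_2>0. \tag{1}$$

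Its target set is $\mathcal M_d=\{W=0\}$. We call the points of this set *exact formations*.

### 3.2. Shield model

Fix a region $\Sigma\subset\mathcal S$ diffeomorphic to a closed disc, for example a semi-ellipsoid.

**Definition 2.** A family of shields, indexed by all small $h>0$, is *regular over $\Sigma$* if the following hold for some $C$.

- **(R1)** Distinct agents are at least $h/C$ apart, links have length at most $Ch$, and all angles of the flat triangles are at least $1/C$.
- **(R2)** The projection $\Pi$ maps the polyhedral disc injectively into $\Sigma$. Its image contains every point of $\Sigma$ at distance more than $Ch$ from $\partial\Sigma$.

In such a family, $N$ has order $h^{-2}$. To distinguish formations, we use the open set

$$\mathcal U=\{y:\ |e_{ij}(y)|<h^3\text{ for all links},\ \ |f_{\mathcal S}(y_i)|<h^3\text{ for all }i\}\supset\mathcal M_d.$$

**Lemma 1.** *Consider a regular family, a small $h$ and $y\in\mathcal U$. Then $\|Q_1y_i\|\ge1/C$. Every triangle of $y$ has sides of order $h$ and angles bounded below. Its normal line makes an angle $O(h)$ with $Q_1y_i$ at each of its vertices.*

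*Proof.* The claims on sides and angles follow from (R1). If $Q_1^+$ is the pseudoinverse, then

$$|Q_2|-h^3\le|y_i^\top Q_1y_i|\le\|Q_1^+\|\,\|Q_1y_i\|^2.$$

For any $a,b\in\mathbb R^3$,

$$f_{\mathcal S}(b)-f_{\mathcal S}(a)=2Q_1a\cdot(b-a)+(b-a)^\top Q_1(b-a). \tag{2}$$

Hence $Q_1y_i\cdot(y_j-y_i)=O(h^2)$ on both sides of the triangle at $i$, which gives the last claim. ∎

Orient the triangles of $\mathcal G$ coherently. The *pattern* of $y\in\mathcal U$ is the list of signs

$$\operatorname{sign}\det(y_j-y_i,\ y_k-y_i,\ Q_1y_i),$$

one for each oriented triangle $ijk$. By Lemma 1, the pattern is well defined and locally constant on $\mathcal U$. Exact formations with different patterns therefore lie in different components of $\mathcal M_d$. A symmetry of $\mathcal S$ either preserves all the signs or reverses all of them.

**Definition 3.** An exact formation is *folded* if its pattern is neither the pattern of $p^*$ nor its negative.

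### 3.3. Problem statement

**Problem 1.** *For regular shields, how many components can $\mathcal M_d$ have, and which shapes can its formations take?*

There are two general restrictions.

**Proposition 1.**

1. *For every shield, $\mathcal M_d$ has at most $2\cdot3^{3N-1}$ connected components.*
2. *Let $\varphi:\Sigma\to\mathcal S$ be smooth. Suppose that for every $\varepsilon>0$ some regular family over $\Sigma$ has exact formations $q$ with $\max_i\|q_i-\varphi(p_i^*)\|\le\varepsilon$ for all small $h$. Then $\|d\varphi\|\le1$ on $\Sigma$.*

*Proof.* By Milnor's theorem [20], a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $k$ has total Betti number at most $k(2k-1)^{m-1}$. Taking $k=2$ and $m=3N$ gives the first claim.

For the second, take a smooth arc of length $l$ from $a$ to $b$ in the interior of $\Sigma$. By (R2) and Lemma 1, it lifts to an arc of length $(1+O(h))l$ in the polyhedral disc. The map that sends $p_i^*$ to $q_i$ and is affine on triangles preserves lengths. Hence $\|\varphi(a)-\varphi(b)\|\le l+2\varepsilon+O(h)$. Let $h\to0$ and then $\varepsilon\to0$. ∎

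## 4. Building folded shields

Let $\varphi$ be a smooth map from a neighbourhood of $\Sigma$ to $\mathcal S$, with $\|d\varphi\|\le\lambda<1$. We construct the design $p$ and an exact formation $q$ together, as one configuration in $\mathcal S\times\mathcal S$ with null links.

### 4.1. Coordinates

The form $\|u\|^2-\|d\varphi(u)\|^2$ is a Riemannian metric. By uniformization, a neighbourhood of $\Sigma$ has a parametrization $X:U\to\mathcal S$, with $U$ the unit disc or $\mathbb C$, such that $G=(X,\varphi\circ X)$ satisfies

$$\langle dG(z)\xi,\,dG(z)\xi\rangle=\rho(z)^2|\xi|^2$$

for a smooth $\rho>0$. Put $D=X^{-1}(\Sigma)$. Choose a closed round disc $\Omega\subset U$ with $D$ in its interior.

Let $A$ be $d\varphi$ at $X(z)$. Choose linear isometries $B(z):\mathbb C\to T_{\varphi(X(z))}\mathcal S$ by parallel transport along the rays from a point $z_0\in U$. Define

$$\nu(z)\eta=(A^\top b,\,b),\qquad b=(I-AA^\top)^{-1/2}B(z)\eta.$$

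This vector is orthogonal to the image of $dG(z)$, and $\langle\nu\eta,\nu\eta\rangle=-|\eta|^2$. Hence

$$J_z(\xi,\eta)=\rho(z)^{-1}dG(z)\xi+\nu(z)\eta$$

is an isometry from $\mathbb C^2$, with the form $|\xi|^2-|\eta|^2$, onto the tangent space of $\mathcal S\times\mathcal S$ at $G(z)$. We denote its first component by $M_z(\xi,\eta)\in T_{X(z)}\mathcal S$.

For $\zeta$ near zero, let

$$\Psi(z,\zeta)=(\Pi\times\Pi)\big(G(z)+\nu(z)\zeta\big)\in\mathcal S\times\mathcal S.$$

Then $\Psi(z,0)=G(z)$ and $d\Psi(z,0)(\xi,\eta)=J_z(\rho(z)\xi,\eta)$. If $\varphi\circ X$ equals a constant $o$ on a disc $D_0$ centred at $z_0$, then $B$ is constant there and

$$\Psi(z,\zeta)=\big(X(z),\,\Pi(o+B\zeta)\big),\qquad z\in D_0. \tag{3}$$

### 4.2. The equations

For each $n\in\Lambda$ with $hn\in\Omega$, introduce unknowns $w_n=(\alpha_n,\beta_n)\in\mathbb C^2$ and put

$$P_n=(p_n,q_n)=\Psi(z_n,\zeta_n),\qquad z_n=h(n+\alpha_n),\qquad \zeta_n=h\rho(hn)c_n(1+\beta_n). \tag{4}$$

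We impose two kinds of equations, whenever all the sites involved are in this index set. For each edge $(n,m)$ with $m=n+\omega^k$, the *link equation* is

$$E_k(n):=\frac{\langle P_m-P_n,\,P_m-P_n\rangle}{2h^2\rho(hn)^2}=0. \tag{5}$$

For each marked site $v$, each $s=\pm1$ and $k=1,2$, the *coincidence equation* is

$$K_{s,k}(v):=\frac{\zeta_{v+s\omega^k}-\zeta_{v+s}}{h\rho(hv)c_{v+s}}=0. \tag{6}$$

Where (3) holds, (6) places the six neighbours of $q_v$ at only two points. This will allow agent $v$ to be reflected on its own. Write $\mathcal F=(E,K)$.

The equations extend smoothly to $h=0$. To see this, put $x=hn$ and

$$\Delta=\big(\omega^k+\alpha_m-\alpha_n,\ \ \rho(x+h\omega^k)c_m(1+\beta_m)-\rho(x)c_n(1+\beta_n)\big).$$

Then $(P_m-P_n)/h=\int_0^1d\Psi\big((z_n,\zeta_n)+th\Delta\big)\Delta\,dt$. So $E_k(n)$ is a smooth function of

$$x,\quad h,\quad x'=h\alpha_n,\quad \delta=\alpha_m-\alpha_n,\quad \beta_n,\quad \beta_m,$$

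and this function depends only on $k$ and the colour of $n$. At $h=0$, with $x'$ regarded as an independent variable, it equals

$$\frac{\rho(x+x')^2}{2\rho(x)^2}\,|\omega^k+\delta|^2-\frac16\,\big|\omega(1+\beta_m)-(1+\beta_n)\big|^2. \tag{7}$$

Similarly, $K_{s,k}(v)$ is a smooth function of $x=hv$, $h$ and $\beta$. At $h=0$ it equals $\beta_{v+s\omega^k}-\beta_{v+s}$.

### 4.3. Solution of the equations

Replace $(\alpha,\beta)$ by the four real coordinates

$$a_k=\operatorname{Re}(\omega^{-k}\alpha)-\frac{\operatorname{Im}\beta}{2\sqrt3}\quad(k=0,1,2),\qquad g=\frac{\operatorname{Re}\beta}{2}.$$

This change is invertible, and

$$\beta=2g-\frac{2\mathrm i}{\sqrt3}(a_0+a_1+a_2). \tag{8}$$

Expression (7) vanishes at $x'=\delta=\beta_n=\beta_m=0$. Its linear part in $(\delta,\beta_n,\beta_m)$ is

$$\operatorname{Re}(\omega^{-k}\delta)-\operatorname{Re}\frac{\omega\beta_m-\beta_n}{\omega-1}.$$

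Since $(\omega-1)^{-1}=-\frac12-\frac{\mathrm i}{2\sqrt3}$, the limiting linearization $\mathcal L=(L,L')$ of $\mathcal F$ is

$$L_kw=(T_k-1)a_k-(T_k+1)g,\qquad L'_{s,k}w(v)=\beta_{v+s\omega^k}-\beta_{v+s}. \tag{9}$$

This operator depends on neither the surface nor $\varphi$. We need three of its properties.

**Lemma 2.** *Prescribe the four complex values of $L'w$ at a marked site $v$. They are attained by some $w$ with $Lw=0$ that is supported within graph distance $3$ of $v$ and depends linearly on these values. In particular, $L'w=0$ at every other marked site.*

*Proof.* Take $v=0$. For any real function $\psi$ on $\Lambda$, the choice

$$g=\prod_j(T_j-1)\psi,\qquad a_k=(T_k+1)\prod_{j\ne k}(T_j-1)\psi$$

gives $Lw=0$. Put $\sigma_\pm=\sum_kT_k^{\pm1}$. Using $T_0T_1T_2=1$, we find

$$g=(\sigma_+-\sigma_-)\psi,\qquad a_k=(2+2T_k+2T_k^{-1}-\sigma_+-\sigma_-)\psi,$$

and hence $\sum_ka_k=(6-\sigma_+-\sigma_-)\psi$.

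Let $\psi$ be supported on the twelve sites at graph distance $2$ from the origin. Then $w$ has the required support. By (8), at each neighbour of the origin $\beta$ is the same invertible real-linear function of $(\sigma_+\psi,\sigma_-\psi)$. These values are

$$\sigma_+\psi(\omega^k)=\psi(2\omega^k),\qquad \sigma_-\psi(\omega^k)=\sum_{j\ne k}\psi(\omega^k-\omega^j),$$

$$\sigma_-\psi(-\omega^k)=\psi(-2\omega^k),\qquad \sigma_+\psi(-\omega^k)=\sum_{j\ne k}\psi(\omega^j-\omega^k).$$

The six values on the left are free. The six on the right are the row and column sums of an arbitrary $3\times3$ matrix with zero diagonal. Those matrices whose sums all vanish form a line, so the only restriction on the sums is that the two totals agree. This does not restrict the differences between rows or between columns, and $L'w(0)$ depends only on those differences.

Finally, the neighbours of any other marked site are at graph distance at least $4$ from $v$. ∎

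**Lemma 3.** *Let $r$ be periodic data with link components $r_0,r_1,r_2$. If these three functions have the same mean, then $\mathcal Lw=r$ has a periodic solution depending linearly on $r$.*

*Proof.* Expand in characters of the finite group $\Lambda/57\Lambda$. If $T_k$ acts on a character by $t_k$, the link equations read

$$(t_k-1)\hat a_k-(t_k+1)\hat g=\hat r_k.$$

For the trivial character, take $\hat g=-\hat r_0/2$, which solves all three. For any other character, at most one $t_k$ equals $1$, because $t_0t_1t_2=1$. Use $\hat g$ to solve that equation if it occurs, and the $\hat a_k$ to solve the others. Take real parts. Then correct $L'w$ at every marked site by Lemma 2. ∎

For $\theta>0$, equip both unknowns and data with the norm

$$\|u\|_\theta=\max_n e^{-\theta h\operatorname{Re}n}|u(n)|.$$

**Lemma 4.** *If $\theta h\le1$, the operator $\mathcal L$ on the index set of Section 4.2 has a linear right inverse $\mathcal R$ with $\|\mathcal R\|_\theta\le C_0/(\theta h)$. The constant $C_0$ is absolute.*

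*Proof.* Extend the data by zero. Put $g=0$ and

$$a_0(n)=\sum_{l\ge1}r_0(n-l),\qquad a_k(n)=-\sum_{l\ge0}r_k(n+l\omega^k)\quad(k=1,2).$$

Then $L_kw=r_k$. In each sum, the real part of the site decreases by at least $1/2$ per step. Thus

$$\|a_k\|_\theta\le(1-e^{-\theta h/2})^{-1}\|r\|_\theta.$$

Correct the coincidence equations by Lemma 2 and restrict to the index set. The corrections have bounded range and overlap. The weights of adjacent sites differ by a factor at most $e$, so only an absolute constant is lost. ∎

The factor $1/h$ in Lemma 4 means that an accurate first approximation is needed. Lemma 3 and two $\bar\partial$ equations provide one with residual $O(h^3)$. A large $\theta$ then absorbs the variation of the coefficients over the whole region.

**Proposition 2.** *For all small $h$, equations (5) and (6) have an exact solution with $\alpha_n=\tau_0(hn)+O(h)$ and $\beta_n=O(h)$. Here $\tau_0$ is smooth on $U$ and independent of $h$.*

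*Proof.* See the Appendix. ∎

For this solution, Taylor expansion of (4) gives

$$P_n=G(hn)+O(h),\qquad p_m-p_n=h\rho(hn)\,M_{hn}(m-n,\,c_m-c_n)+O(h^2), \tag{10}$$

where the second estimate holds for $|m-n|$ bounded by any fixed constant.

### 4.4. Local verification of the Delaunay condition

By (10), the design near $X(x)$ is modelled by the map $\ell_x:\mathbb C\to T_{X(x)}\mathcal S$ that is affine on lattice triangles and satisfies $\ell_x(n)=M_x(n,c_n)$.

**Lemma 5.** *The maps $\ell_x$, $x\in\Omega$, are uniformly bi-Lipschitz homeomorphisms. If $\lambda<1/2$, the image of the lattice triangulation under each of them is Delaunay.*

*Proof.* Fix an edge $(n,m)$ and put $u=m-n$ and $u'=c_m-c_n$. Both have modulus $1$. The image of the edge is $b=M_x(u,u')$. It is nonzero, being the first component of a nonzero null vector.

The two opposite vertices have the same colour, namely $(c_n+c_m)/2+\frac{\sqrt3}2u''$, where $u''$ is a unit vector orthogonal to $u'$. Measured from the midpoint of the image edge, their images are $\frac{\sqrt3}2M_x(\pm\mathrm iu,u'')$.

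For a unit vector $t\in T_{X(x)}\mathcal S$, write $(t,0)=J_x(\xi,\eta)$. With the Euclidean scalar product on $\mathbb C$,

$$|\xi|^2-|\eta|^2=1,\qquad t\cdot M_x(\xi',\eta')=\xi\cdot\xi'-\eta\cdot\eta'. \tag{11}$$

First take $t\perp b$. Then $\xi\cdot u=\eta\cdot u'$, so $(\xi\cdot\mathrm iu)^2-(\eta\cdot u'')^2=1$. The signed heights of the two opposite vertices are $H_\pm=\frac{\sqrt3}2(\pm\xi\cdot\mathrm iu-\eta\cdot u'')$. Hence

$$H_+H_-=-\tfrac34. \tag{12}$$

Adjacent image triangles are therefore nondegenerate and lie on opposite sides of their common edge. Thus $\ell_x$ is an open map whose Jacobian has constant sign. It differs from the invertible linear map $M_x(\cdot,0)$ by a bounded function, so it is proper, surjective and of degree $\pm1$. Every point outside the images of the edges then has exactly one preimage, and openness gives injectivity. The map and its inverse are piecewise affine, with finitely many differentials that depend continuously on $x$. This proves the first claim.

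Next, $|\xi'|=1$ implies $\|M_x(\xi',0)\|\le(1-\lambda^2)^{-1/2}$, by the definition of $J_x$. So in (11) we always have $|\xi|\le(1-\lambda^2)^{-1/2}$ and $|\eta|\le\lambda(1-\lambda^2)^{-1/2}$. Taking $t=b/\|b\|$ gives

$$\|b\|^2\le(|\xi|+|\eta|)^2\le\frac{1+\lambda}{1-\lambda}.$$

For a given base and height, the isosceles triangle has the largest opposite angle. By (12), the two opposite angles $\vartheta_\pm$ satisfy

$$\tan\frac{\vartheta_+}2\,\tan\frac{\vartheta_-}2\le\frac{\|b\|^2}{4|H_+H_-|}\le\frac{1+\lambda}{3(1-\lambda)}.$$

If $\lambda<1/2$, this is less than $1$, and so $\vartheta_++\vartheta_-<\pi$. ∎

**Proposition 3.** *There are closed discs $D_h\subset D$, made of triangles of $h\Lambda$ and containing all of $D$ outside a boundary strip of width $O(h)$, on which the points $p_n^*=p_n$ form a regular family over $\Sigma$. If $\lambda<1/2$, these shields are Delaunay.*

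*Proof.* See the Appendix. ∎

### 4.5. Folded formations

We can now answer Problem 1.

**Theorem 1.** *Let $\mathcal S$ and $\Sigma$ be as in Section 3. Let $\varphi:\Sigma\to\mathcal S$ be smooth with $\lambda=\max_\Sigma\|d\varphi\|<1$, and let $\varepsilon>0$. There are $\gamma>0$ and a regular family over $\Sigma$ such that, for all small $h$, the shield has at least $2^{\gamma N}$ folded exact formations $q$ with distinct patterns, each satisfying*

$$\max_i\|q_i-\varphi(p_i^*)\|\le\varepsilon.$$

*If $\lambda<1/2$, the shields are Delaunay.*

*Proof.* We first make $\varphi$ constant on a small disc. In geodesic polar coordinates about an interior point of $\Sigma$, replace the radius $r$ by a smooth function $\psi(r)$. Choose it so that $0\le\psi(r)\le r$, $0\le\psi'\le1+\delta$, $\psi=0$ near zero, and $\psi(r)=r$ for $r\ge\delta$. For small $\delta$, this defines a $(1+\delta)$-Lipschitz map that moves points by at most $\delta$. Precomposing $\varphi$ with it changes $\varphi$ by less than $\varepsilon/2$ and preserves the strict bound $1$, or $1/2$, on its differential.

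Extend the new map slightly beyond $\Sigma$. Apply Propositions 2 and 3, with $z_0$ chosen so that (3) holds on a disc $D_0\subset D$. By (5) and (10), $q$ is an exact formation and $q_n=\varphi(p_n^*)+O(h)$ for the new map.

Let $v$ be a marked site with $hv$ in the disc concentric with $D_0$ and of half its radius. By (3) and (6), the six neighbours of $v$ occupy two points $q^+$ and $q^-$ alternately. Rotating $q_v$ about the line $q^+q^-$ therefore preserves all link lengths. The rotation traces a circle with radius of order $h$.

By (2) and Lemma 1, $f_{\mathcal S}$ has opposite signs at the two points of this circle farthest from the plane of $q_v,q^+,q^-$. So the half-circle between them that avoids $q_v$ contains a point $q_v'\in\mathcal S$. Again by (2), this point is within $O(h^2)$ of that plane. It is therefore within $O(h^2)$ of the reflection of $q_v$ in the line $q^+q^-$. Replacing $q_v$ by $q_v'$ gives another exact formation and reverses exactly the six signs at $v$.

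Marked sites are not adjacent, so these replacements can be made independently. The number $m$ of available sites has order $h^{-2}$, and hence order $N$. We obtain $2^m$ distinct patterns, of which at most two are not folded. Each replacement moves one agent by $O(h)$, so the approximation holds for all of them. ∎

**Theorem 2.** *Let $\mathcal S$ and $\Sigma$ be as in Section 3, and let $o\in\mathcal S$. There is a regular family of Delaunay shields over $\Sigma$ with all angles equal to $\pi/3+O(h)$ and the following property. For all small $h$, there are at least $2^{N/20}$ folded exact formations with distinct patterns in which every agent is within $1.2\,d_{\max}$ of $o$. Here $d_{\max}$ is the length of the longest link.*

*Proof.* Take $\varphi\equiv o$. Then (3) holds on all of $U$, and $M_x(\xi,\eta)=dX(x)\xi/\rho(x)$ is an isometry in $\xi$. By (10), the links at $n$ have length $h\rho(hn)+O(h^2)$. This gives the angles.

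Every interior marked site can now be reflected as in the previous proof, and there are $(1/19+o(1))N$ of them. By (3) and (4),

$$q_n=o+h\rho(hn)Bc_n+O(h^2),\qquad q_v'=o-2h\rho(hv)Bc_v+O(h^2).$$

All these points are within $(2/\sqrt3+O(h))\,d_{\max}<1.2\,d_{\max}$ of $o$. ∎

**Example 1.** For a hemisphere of radius $R$, take $X$ in Theorem 2 to be the inverse stereographic projection. Then $D$ is the unit disc and $\rho(z)=2R/(1+|z|^2)$. The ratio of the longest link to the shortest tends to $2$. The area covered by the design tends to $2\pi R^2$, whereas the folded formations lie in a cap of area $O(R^2/N)$. Theorem 2 applies equally to the triaxial semi-ellipsoid simulated in [1].

**Remark 1.** Propositions 2 and 3 use only the smoothness of the surface, and the two factors of $\mathcal S\times\mathcal S$ may be different smooth surfaces. Thus every smooth map with $\|d\varphi\|<1$ from a closed disc on one surface into another is approximated, with error $O(h)$, by a pair of inscribed triangulations with exactly equal edge lengths. The second triangulation may overlap itself.

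## 5. Stability analysis

Every control law that stops when all errors vanish has the folded formations as equilibria. We now show that they also affect open sets of initial conditions. The result covers any control law that does not increase a function

$$V(y)=\sum_{ij}\phi_{ij}\big(e_{ij}(y)\big)+\sum_i\phi_i\big(f_{\mathcal S}(y_i)\big), \tag{13}$$

where $\phi_{ij},\phi_i:\mathbb R\to[0,\infty)$ are continuous and vanish only at zero. The potential $W$ has this form for all gains.

**Theorem 3.** *Fix a shield constructed in Theorem 1 or Theorem 2, with $h$ small, and let $\mathcal Q$ be the set of folded formations constructed there.*

1. *For all gains, each $q\in\mathcal Q$ is a Lyapunov stable equilibrium of (1). Every trajectory starting sufficiently near $q$ converges to an exact formation with the pattern of $q$.*
2. *Fix the functions in (13). Every neighbourhood of $p^*$ in $\mathcal S^N$ contains a nonempty open set $\mathcal O$, and every $q\in\mathcal Q$ has a neighbourhood $\mathcal B_q\subset\mathbb R^{3N}$, with the following property. Take the target distances from any design $\tilde p\in\mathcal O$. Then every continuous trajectory that starts in $\mathcal B_q$, and along which $V$ is nonincreasing, keeps the pattern of $q$ forever. Its errors do not all tend to zero.*

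*Proof.* See the Appendix. ∎

Designs close to a Delaunay design are Delaunay. The first part therefore rules out almost global convergence to the designed shape and its symmetric images. The second rules out, for each choice of gains, almost global convergence to $\mathcal M_d$ on the class of Delaunay shields.

**Remark 2.** Some agents coincide in the formations of $\mathcal Q$. They are not linked, so (1) does not detect this. Controllers that add repulsion between unlinked agents are not covered by Theorem 3.

## 6. Conclusions

Correct link lengths and membership of the quadric do not certify that a shield has been formed. For suitable regular designs, these conditions allow an approximation of any given smooth strict contraction, including a collapse to the size of one triangle. The largest possible number of components of the zero-error set is $2^{\Theta(N)}$, even for nearly equilateral Delaunay shields. A global guarantee must therefore restrict the designs further or use a controller outside the class considered in Section 5.

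Two questions remain open here. We do not know whether the Delaunay condition can be retained for all maps with $1/2\le\lambda<1$. We have also not determined the exact formations of the particular designs produced by the ring algorithm of [1].

## Appendix. Proofs

### Proof of Proposition 2

**Step 1: an approximate solution.** Consider fields of the form

$$w_n=\big(\tau_0(hn),0\big)+h\,\hat w(hn,h,n), \tag{14}$$

where $\tau_0$ is smooth on $U$, and $\hat w(x,h,n)$ is smooth in $x\in U$, polynomial in $h$ and periodic in $n$. For such a field, the arguments $x',\delta,\beta$ of Section 4.2 are all $O(h)$. Each component of $\mathcal F(w)$ is a smooth function of $(x,h)$, periodic in its lattice index and evaluated at $x=hn$.

We show by induction on $j\ge1$ that $w$ can be chosen so that these functions are $O(h^j)$, locally uniformly in $x\in U$. For $j=1$, take $w=0$.

Suppose that they equal $h^jr(x,\cdot)+O(h^{j+1})$. The coefficient $r$ is smooth in $x$ and periodic in the lattice index. Add to $w_n$ the term

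$$h^{j-1}\big(\tau(hn),0\big)+h^ju(hn,n),$$

where $\tau$ is smooth, and $u$ is smooth in its first argument and periodic in its second. This preserves the form (14), also for $j=1$.

Up to $O(h^{j+1})$, the term in $\tau$ changes $x'$ by $h^j\tau(x)$ and $\delta$ by $h^j\,d\tau(x)\omega^k$. The term in $u$ changes $\delta$ and $\beta$ as the periodic field $h^ju(x,\cdot)$ would. Since $x',\delta,\beta$ remain $O(h)$, the derivatives of $E_k$ in these variables are within $O(h)$ of the derivatives of (7) at zero. The new coefficient of $h^j$ in $E_k$ is therefore

$$r_k(x,\cdot)+L_ku(x,\cdot)+\frac{d\rho(x)\tau(x)}{\rho(x)}+\operatorname{Re}\partial\tau(x)+\operatorname{Re}\big(\omega^k\bar\partial\tau(x)\big). \tag{15}$$

Here we used $\omega^{-k}\,d\tau(x)\omega^k=\partial\tau+\omega^k\bar\partial\tau$. The coefficient in the coincidence equations changes by $L'u(x,\cdot)$.

Like any three real numbers, the means of the $r_k(x,\cdot)$ can be written uniquely as $\mu_0(x)+\operatorname{Re}(\omega^k\mu(x))$, with $\mu_0$ real and $\mu$ complex. Both functions are smooth. Choose $\tau$ with $\bar\partial\tau=-\mu$ on $U$. The part of (15) not involving $u$ then has a mean independent of $k$.

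Lemma 3 now gives a periodic $u(x,\cdot)$ that cancels the whole coefficient of $h^j$, including that of the coincidence equations. It is smooth in $x$, because it depends linearly on the data. This completes the induction.

Taking $j=3$, we obtain $\tilde w$ of the form (14) with $\|\mathcal F(\tilde w)\|_\infty=O(h^3)$ on the index set.

**Step 2: the exact solution.** If $\|w-\tilde w\|_\infty\le h$, the arguments $x',\delta,\beta$ are still $O(h)$. Differentiation through $x'=h\alpha_n$ contributes a factor $h$. Hence each coefficient of $d\mathcal F(w)-\mathcal L$ is $O(h)$. An equation involves only sites within distance $1$ of its index, so

$$\|d\mathcal F(w)-\mathcal L\|_\theta\le C_1h,$$

where $C_1>0$ is independent of $\theta$ as long as $\theta h\le1$.

Fix $\theta=2C_0C_1$. Since $\Omega$ is bounded, the norms $\|\cdot\|_\theta$ and $\|\cdot\|_\infty$ are now equivalent uniformly in $h$. Consider

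$$\Phi(r)=r-\mathcal F(\tilde w+\mathcal Rr)$$

on the ball $\|r\|_\theta\le2\|\mathcal F(\tilde w)\|_\theta$. By Lemma 4, on this ball $\|\mathcal Rr\|_\infty=O(h^2)$, which is at most $h$ for small $h$. Since $\mathcal L\mathcal R=I$,

$$\|d\Phi\|_\theta=\|(\mathcal L-d\mathcal F)\mathcal R\|_\theta\le C_1h\cdot\frac{C_0}{\theta h}=\frac12.$$

Also $\Phi(0)=-\mathcal F(\tilde w)$. Thus $\Phi$ is a contraction of the ball into itself. Its fixed point gives a zero $w=\tilde w+O(h^2)$ of $\mathcal F$. ∎

### Proof of Proposition 3

Let $Y_h$ be the map that is affine on the triangles of $h\Lambda$ contained in $\Omega$ and sends $hn$ to $p_n$. For small $h$, it is defined on a fixed neighbourhood of $D$. By (10),

$$X^{-1}\circ\Pi\circ Y_h(z)=z+O(h). \tag{16}$$

*Injectivity and (R1).* Suppose that two points of $D$ have images under $\Pi\circ Y_h$ at distance at most $h$. By (16), both lie in a disc of radius $Rh$ about a lattice point $x=hn$, where $R$ is a fixed constant.

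On this disc, (10) shows that the differentials of $\Pi\circ Y_h$ and of $z\mapsto h\rho(x)\ell_x(z/h)$ differ by $O(h)$ on every triangle. The difference of the two maps is therefore $O(h)$-Lipschitz. By Lemma 5, $\Pi\circ Y_h$ is uniformly bi-Lipschitz on the disc. It follows that $\Pi\circ Y_h$ is injective on $D$ and that distinct agents are at least $h/C$ apart. The other bounds in (R1) follow directly from (10) and Lemma 5.

*The disc and (R2).* Take the curve parallel to $\partial D$ at distance $C'h$ inside $D$, with $C'$ large. Follow it by a closed lattice path that stays within $2h$ of it. This path contains a simple cycle that is not contractible in the strip of width $2C'h$ along $\partial D$. Let $D_h$ be the closed disc bounded by that cycle.

For large $C'$, (16) shows that $\Pi(Y_h(D_h))\subset\Sigma$. The map in (16) is joined to the identity by a homotopy moving points by $O(h)$. It therefore has degree $1$ over every point of $D$ farther than $Ch$ from $\partial D$, for a suitable $C$. All these points are covered, which proves (R2).

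*The Delaunay condition.* Let $\lambda<1/2$ and consider a triangle with a vertex $n$. Its circumradius is $O(h)$ by (R1). By (10), $\|p_m-p_n\|\ge h|m-n|/C-Ch$. Thus every agent with $|m-n|$ greater than a fixed constant lies outside the ball in Definition 1.

For the remaining agents, the corresponding inequalities in the model $\ell_x$ are strict by Lemma 5. Up to periodicity, they form a finite list of continuous inequalities in $x\in\Omega$, so they hold with a uniform margin. By (10), after translation and rescaling by $1/(h\rho(x))$, the actual points differ from the model by $O(h)$. The circumcentre and circumradius depend continuously on a nondegenerate triangle in $\mathbb R^3$. Hence the inequalities persist for small $h$. ∎

### Proof of Theorem 3

**Part 1.** A local minimum of a real-analytic function is a Lyapunov stable equilibrium of its gradient descent flow [21]. This applies to $W$ at $q$. We also use two standard consequences of the Łojasiewicz inequality [22]: bounded trajectories of such a flow converge, and all critical points sufficiently near $q$ have the value $W(q)$. Trajectories starting near $q$ thus converge to zeros of $W$ near $q$. These have the pattern of $q$.

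**Part 2.** We first find an inequality that is forced by the pattern. Fix one of the marked sites $v$ used for the reflections, and let $m_1,\dots,m_6$ be its neighbours in cyclic order. For every $q\in\mathcal Q$, we have $q_{m_l}=q_{m_{l+2}}$, and the signs of the six triangles at $v$ alternate.

Consider the four triangles at $v$ that do not contain $m_6$. Let $\operatorname{err}(y)$ be the maximum of $|e_{ij}(y)|$ over their links and of $|f_{\mathcal S}(y_i)|$ over their vertices. Here the errors refer to the original design $p^*$.

Let $y\in\mathcal U$ have the pattern of some $q\in\mathcal Q$. For $l\in\{1,3\}$, put $u=y_{m_l}$, $u'=y_{m_{l+2}}$ and $\bar u=(u+u')/2$. For $j\in\{v,m_{l+1}\}$, the links $jm_l$ and $jm_{l+2}$ have the same target length. Therefore

$$2(u-u')\cdot(\bar u-y_j)=e_{jm_l}-e_{jm_{l+2}},\qquad 2(u-u')\cdot Q_1\bar u=f_{\mathcal S}(u)-f_{\mathcal S}(u'). \tag{17}$$

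By Lemma 1, the points involved are within $O(h^2)$ of the plane through $y_v$ orthogonal to $Q_1y_v$. The two triangles on the edge $vm_{l+1}$ have opposite signs. So the projections of $u$ and $u'$ to that plane lie on the same side of the projected edge, at distances of order $h$ from its line. The same then holds for $\bar u$. Consequently, the vectors

$$\frac{\bar u-y_v}{h},\qquad\frac{\bar u-y_{m_{l+1}}}{h},\qquad\frac{Q_1\bar u}{\|Q_1\bar u\|}$$

are bounded, and their determinant is bounded away from zero. Since $\|Q_1\bar u\|$ is bounded below, (17) gives $\|u-u'\|\le C\operatorname{err}(y)/h$. Using both values of $l$ and the triangle inequality, we obtain

$$\big|\,\|y_{m_6}-y_{m_1}\|-\|y_{m_6}-y_{m_5}\|\,\big|\le\frac{C_2}{h}\operatorname{err}(y). \tag{18}$$

The designs $\tilde p\in\mathcal S^N$ that violate (18) form an open set, and $p^*$ is in its closure. Indeed, move only $p^*_{m_6}$ along $\mathcal S$, off the bisector plane of $p^*_{m_1}$ and $p^*_{m_5}$. This is possible because the chord between these two points is nearly tangent to $\mathcal S$. The left side of (18) becomes positive while the right side remains zero. Let $\mathcal O$ be the intersection of this open set with a small neighbourhood of $p^*$.

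Write $\tilde e_{ij}$ for the errors relative to $\tilde p\in\mathcal O$, and compute $V$ with them. Let $V_0>0$ be the smallest value taken by the functions $\phi_{ij}$ and $\phi_i$ at $\pm h^3/2$. Choose the neighbourhood of $p^*$ and the sets $\mathcal B_q$ so small that:

- $|\tilde e_{ij}-e_{ij}|<h^3/2$ for every link;
- on $\mathcal B_q$, all $|\tilde e_{ij}|$ and $|f_{\mathcal S}(y_i)|$ are less than $h^3/2$;
- on $\mathcal B_q$, the pattern is that of $q$, and $V<V_0$.

Consider a continuous trajectory from $\mathcal B_q$ along which $V$ is nonincreasing. No error can reach $\pm h^3/2$, since that would give $V\ge V_0$. The trajectory thus stays in $\mathcal U$, keeps its pattern, and satisfies (18) at all times.

Both sides of (18) are continuous functions of the link lengths and the values $f_{\mathcal S}(y_i)$. If all the errors relative to $\tilde p$ tended to zero, then $\tilde p$ would satisfy (18). This contradicts $\tilde p\in\mathcal O$. ∎

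## References

[1] M. Guinaldo, J. Sánchez-Moreno, S. Zaragoza, F. J. Mañas-Álvarez, Distributed multi-UAV shield formation based on virtual surface constraints, arXiv:2310.19681 (2023).

[2] L. Krick, M. E. Broucke, B. A. Francis, Stabilisation of infinitesimally rigid formations of multi-robot networks, Int. J. Control 82 (2009).

[3] C. Borcea, I. Streinu, The number of embeddings of minimally rigid graphs, Discrete Comput. Geom. 31 (2004).

[4] E. Bartzos, I. Z. Emiris, J. Legerský, E. Tsigaridas, On the maximal number of real embeddings of minimally rigid graphs in $\mathbb R^2$, $\mathbb R^3$ and $S^2$, J. Symbolic Comput. 102 (2021).

[5] B. Jackson, T. Jordán, Connected rigidity matroids and unique realizations of graphs, J. Combin. Theory Ser. B 94 (2005).

[6] R. Connelly, W. Whiteley, Global rigidity: the effect of coning, Discrete Comput. Geom. 43 (2010).

[7] B. Jackson, T. A. McCourt, A. Nixon, Necessary conditions for the generic global rigidity of frameworks on surfaces, arXiv:1306.2346.

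[8] P. Di Francesco, E. Guitter, Entropy of folding of the triangular lattice, Europhys. Lett. 26 (1994).

[9] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).

[10] M. Gromov, Partial Differential Relations, Springer, 1986.

[11] B. Kirchheim, E. Spadaro, L. Székelyhidi Jr., Equidimensional isometric maps, Comment. Math. Helv. 90 (2015).

[12] A. Petrunin, A. Yashinski, Lectures on piecewise distance preserving maps, arXiv:1405.6606.

[13] L. H. Dudte, E. Vouga, T. Tachi, L. Mahadevan, Programming curvature using origami tessellations, Nature Materials 15 (2016).

[14] R. Kenyon, W. Y. Lam, S. Ramassamy, M. Russkikh, Dimers and circle patterns, Ann. Sci. Éc. Norm. Supér. 55 (2022).

[15] D. Chelkak, B. Laslier, M. Russkikh, Bipartite dimer model: perfect t-embeddings and Lorentz-minimal surfaces, arXiv:2109.06272.

[16] F. Jauberteau, Y. Rollin, S. Tapie, Discrete geometry and isotropic surfaces, Mém. Soc. Math. Fr. 161 (2019).

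[17] A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for Periodic Structures, North-Holland, 1978.

[18] L. Hörmander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

[19] B. Delaunay, Sur la sphère vide, Bull. Acad. Sci. URSS (1934).

[20] J. Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. 15 (1964).

[21] P.-A. Absil, K. Kurdyka, On the stable equilibrium points of gradient systems, Systems Control Lett. 55 (2006).

[22] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Università di Bologna, 1984.
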